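\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ball}[1]{\mathbb{B}_{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Neural Pruning Coresets without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mussay, Osadchy, Braverman, Zhou and Feldman prune a layer of a neural network by sampling and reweighting its neurons. Their main theorem bounds the resulting additive error for all inputs in a ball. Its sample size has no factor $\log(1/\eps)$, and the known ways to avoid this factor use covering numbers and chaining.

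We give a short proof that uses neither. In a random signed sum, we repeatedly merge the two smallest coefficients in a way that preserves the covariance, and we bound the effect by Taylor's formula. The theorem as printed is false, because its sample size is nearly linear in a scale parameter $t$ and must be quadratic. We give a two-neuron counterexample and prove the corrected theorem, for the same algorithm and under the same hypotheses. The sample size $O(t^2(d+\log(1/\delta))/\eps^2)$ is optimal in all four parameters.
\end{abstract}

\section{Introduction}

A neuron receives from the preceding layer the sum $\sum_{p\in P}w(p)\phi(p^Tx)$. Here $P$ is the set of weight vectors of that layer, $\phi$ is the activation function and $x$ is the input. \citet{M} replace this sum by a reweighted sample of $m$ terms, called a coreset. Their main result, Theorem~7 of that paper, concerns $w\ge0$, a non-decreasing $\phi\ge0$, $\norm p\le\alpha$ and $\norm x\le\beta$. It asserts that, with probability at least $1-\delta$, the error is at most $\eps$ for all such $x$ once
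\begin{equation}\label{printed}
m\ge \frac{ct}{\eps^2}\Big(d\log t+\log\frac1\delta\Big),
\qquad t=\phi(\alpha\beta)\sum_{p\in P}w(p),
\end{equation}
where $d$ is a VC-dimension and $c$ is a constant.

Their proof invokes a general sampling theorem, which contains all of the difficulty. Indeed, for a step activation and $t=e$, the statement is the sharp uniform convergence bound $O((d+\log(1/\delta))/\eps^2)$ for halfspaces through the origin. The classical union bound gives this only with an extra factor $\log(1/\eps)$. The usual way to remove the factor has three further stages: a theorem on covering numbers, a sub-Gaussian maximal inequality, and chaining through nets of increasing fineness.

The statement also needs a correction. Multiplying $w$ by a large number multiplies both $t$ and the error by that number, while sampling errors decay like $m^{-1/2}$. Hence $m$ must grow like $t^2$, and \eqref{printed} cannot be proved with an absolute constant $c$.

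\paragraph{Our Contributions:}
We replace the three stages above by one Taylor expansion (Lemma~\ref{key}). The main theorem then follows by integrating over the level sets of $\phi$ (Theorem~\ref{main}). The proof quotes only the Sauer--Shelah lemma and the standard symmetrization bound, both of which the usual proof also needs. We show that \eqref{printed} is insufficient and that our sample size is the best possible one in terms of $t,d,\eps,\delta$ (Theorem~\ref{lower}). For each fixed $t>1$, the printed statement follows with $c$ depending on $t$.

\section{Related Work}

\subsection{Coresets}
The algorithm of \citet{M} is an instance of sensitivity sampling \citep{LS,FL}. \citet{BFL} obtain sample sizes of order $t\log t$ for \emph{multiplicative} error, where the total sensitivity $t$ is unchanged by rescaling the weights. Theorem~5 of \citet{M} carries this formula over to additive error, where $t$ is no longer scale invariant, and so does the extended version \citep{M2}. Our counterexample concerns only the additive form.

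\subsection{Uniform Convergence}

\paragraph{Chaining:}
The bound of \citet{VC} has the extra logarithm. The sharp rate comes from the chaining and covering estimates of \citet{Dudley}, \citet{Talagrand} and \citet{Haussler}; see also \citet{LLS}. The simplest proofs we know are those of \citet[Sections~3.2 and~4.3]{DL} and \citet{CM}. Both bound the size of nets and then chain. Recent work still takes this route \citep{MQZ,AHMW}, and \citet{HM} use a form of chaining over sample sizes. Our argument also ends with a geometric series, but it puts no metric on the queries and never approximates one query by another. We claim no improvement in the constants.

\paragraph{Halving and Replacement:}
The ingredients of our argument are known separately. Repeated halving of a set system is used by \citet{MWW}. \citet[Section~3]{CM} give a folklore induction by subsampling, which leaves the logarithm in place. Exchanging random variables that share their first two moments is the method of \citet{Lindeberg}. Its use for a maximum, through the log-sum-exp function, is taken from \citet[Theorem~1.4]{Chatterjee}, the work closest to ours in technique. Our merging rule is a step of pivotal sampling \citep{DT}, applied to squared coefficients. Integration over level sets is standard for VC-major classes; see \citet{Baraud}. What we have not seen before is the use of replacement to make the losses from halving summable, which yields the sharp VC bound.

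\section{Method}

This section recalls the algorithm, explains the idea and states the results. The proofs are in the appendix. The proof of the main theorem consists of Appendices~\ref{pf:key} and~\ref{pf:main}.

\subsection{The Coreset and the Idea of Its Analysis}\label{setting}

Let $\ball r$ be the closed Euclidean ball of radius $r$ about the origin of $\R^D$. Fix $\alpha,\beta>0$, a finite set $P\subseteq\ball\alpha$, weights $w:P\to[0,\infty)$ and a non-decreasing function $\phi:\R\to[0,\infty)$. Put
\[
h(p)=\phi(\beta\norm p),\qquad M=\phi(\alpha\beta),\qquad
T=\sum_{p\in P}w(p)h(p),\qquad t=M\sum_{p\in P}w(p).
\]
For $x\in\ball\beta$ we have $0\le\phi(p^Tx)\le h(p)\le M$, and so $T\le t$. We assume $T>0$, since otherwise the sum to be approximated is zero.

\begin{quote}
\textbf{Algorithm 1} \citep{M}. Draw $q_1,\dots,q_m$ independently from the distribution $\pr(p)=w(p)h(p)/T$. Return $C=\{q_1,\dots,q_m\}$ with the weights
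\[
u(p)=\frac{w(p)}{m\,\pr(p)}\cdot|\{i:q_i=p\}|.
\]
\end{quote}
The goal is
\begin{equation}\label{goal}
\forall x\in\ball\beta:\quad
\Big|\sum_{p\in P}w(p)\phi(p^Tx)-\sum_{p\in C}u(p)\phi(p^Tx)\Big|\le\eps .
\end{equation}

Symmetrization reduces this to bounding $\E\max_A\sum_{i\in A}\sigma_ia_i$, where the $\sigma_i$ are random signs, $a$ is a unit vector, and $A$ ranges over a family of VC-dimension $d$. If $a$ has only $d$ nonzero entries, the Cauchy--Schwarz inequality gives the bound $\sqrt d$. We reach this case by pruning $a$ itself. Two entries $a_i,a_j$ are replaced by one entry $(a_i^2+a_j^2)^{1/2}$, placed at $i$ or at $j$ with odds $a_i^2:a_j^2$. The signed vector keeps its mean and covariance, so only third-order errors arise. They add up to $O(\sqrt d)$.

\subsection{Preliminaries}

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\sigma_1,\dots,\sigma_m$ are independent uniform signs, independent of everything else.

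\begin{definition}[VC-dimension]
A family $\F$ of sets \emph{shatters} $S$ if every subset of $S$ equals $A\cap S$ for some $A\in\F$. Its \emph{VC-dimension} is the largest size of a shattered set. The \emph{VC-dimension of the query space} of Section~\ref{setting} is that of the sets $\{p\in P:\phi(p^Tx)\le r\}$, with $x\in\ball\beta$ and $r\ge0$.
\end{definition}

Passing to complements does not change the VC-dimension. We quote two textbook facts.

\begin{theorem}[\citealp{Sauer,Shelah}]\label{sauer}
If $\F$ has VC-dimension at most $d$, $n\ge d\ge1$ and $|S|\le n$, then $|\{A\cap S:A\in\F\}|\le(en/d)^d$.
\end{theorem}

\begin{theorem}[Symmetrization bound]\label{sym}
Let $q_1,\dots,q_m$ be i.i.d.\ points of a finite set $P$, and let $g:P\times X\to\R$ take its values in an interval of length $B$. With probability at least $1-\delta$,
\[
\sup_{x\in X}\Big|\sum_{i=1}^m\big(g(q_i,x)-\E g(q_i,x)\big)\Big|
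\le 2\,\E\sup_{x\in X}\sum_{i=1}^m\sigma_i\,g(q_i,x)+B\sqrt{\frac m2\log\frac2\delta}.
\]
\end{theorem}

This is Theorem~3.3 of \citet{MRT}, applied to $g$ and to $-g$. It combines an independent copy of the sample with the bounded differences inequality, and it does not involve VC-dimension.

\subsection{Main Theoretical Results}

We begin with what no proof can achieve.

\begin{theorem}[Quadratic growth in $t$ is necessary]\label{lower}
\textup{(a)} For every $c>0$ there is an instance with ReLU activation and $d=2$, and an $m$ satisfying \eqref{printed} with $\eps=\delta=1/2$, for which the error at one fixed input exceeds $\eps$ with probability greater than $\delta$.

\textup{(b)} Let $d\ge2$, and let $\eps/t$ and $\delta$ be smaller than a suitable absolute constant. If $m$ samples give \eqref{goal} with probability at least $1-\delta$ on every instance with parameters $t$ and $d$, then $m=\Omega(t^2(d+\log(1/\delta))/\eps^2)$.
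\end{theorem}

See Appendix~\ref{pf:lower}. Since $T\le t$, the main theorem matches this lower bound.

\begin{theorem}[Additive coreset]\label{main}
In the setting of Section~\ref{setting}, let the query space have VC-dimension at most $d$, where $d\ge1$ is an integer. Let $\eps,\delta\in(0,1)$, $c_0=4\cdot10^5$ and
\[
m\ge\frac{c_0\,Tt}{\eps^2}\Big(d+\log\frac1\delta\Big).
\]
Then Algorithm~1 returns at most $m$ points, and \eqref{goal} holds with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{pf:main}. For $t>1$, the theorem shows that \eqref{printed} suffices with $c=c_0T\max(1,1/\log t)$. In particular, the printed statement holds with an absolute constant when $t\ge2$ and $T=O(1)$. For $t\le1$, the right side of \eqref{printed} does not grow with $d$, so by Theorem~\ref{lower}(b) no constant works.

The work is done by the next lemma. The inequality is classical, and our contribution is its proof in Appendix~\ref{pf:key}.

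\begin{lemma}\label{key}
Let $\F$ be a nonempty family of subsets of $[m]$ of VC-dimension at most $d$, where $d\ge1$ is an integer. For every $a\in\R^m$,
\[
R(a):=\E\max_{A\in\F}\sum_{i\in A}\sigma_ia_i\le100\sqrt d\,\norm a .
\]
\end{lemma}

\subsection{From One Neuron to a Whole Layer}

Corollaries~8 and~9 of \citet{M} treat signed weights and $k$ neurons that share one coreset. They need the same correction. Lemma~\ref{key} handles both at once, in terms of the ambient dimension $D$.

\begin{corollary}[Signed weights and layers]\label{layer}
Let $P\subset\R^D$ be finite, let $\phi:\R\to\R$ be monotone, and let $w_1,\dots,w_k:P\to\R$. Let $s:P\to(0,\infty)$ satisfy $s(p)\ge|w_j(p)\phi(p^Tx)|$ for all $j\in[k]$ and $x\in\ball\beta$, and put $T=\sum_ps(p)$. Let $\eps,\delta\in(0,1)$. Draw
\[
m\ge\frac{c_0T^2}{\eps^2}\Big(D+\log\frac k\delta\Big)
\]
points independently from $\pr=s/T$, and define $C$ and each $u_j$ from $w_j$ as in Algorithm~1. With probability at least $1-\delta$, all $k$ pairs $(w_j,u_j)$ satisfy \eqref{goal}.
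\end{corollary}

See Appendix~\ref{pf:layer}.

\section{Conclusion}

The coreset of \citet{M} achieves additive error $\eps$ on the whole input ball with $O(t^2(d+\log(1/\delta))/\eps^2)$ samples, and in general their algorithm needs this many. Beyond symmetrization and the Sauer--Shelah lemma, the analysis takes one Taylor expansion and one integral. With $a=(1,\dots,1)$, Lemma~\ref{key} and Theorem~\ref{sym} also give the sharp uniform convergence bound for every finite set system, without nets or chaining.

\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2026)]{AHMW}
N.~Alon, S.~Hanneke, S.~Moran and T.~Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

\bibitem[Anthony and Bartlett(1999)]{AB}
M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Baraud(2014)]{Baraud}
Y.~Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. arXiv:1411.5571, 2014.

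\bibitem[Braverman et~al.(2016)]{BFL}
V.~Braverman, D.~Feldman and H.~Lang. New frameworks for offline and streaming coreset constructions. arXiv:1612.00889, 2016.

\bibitem[Canonne(2020)]{Canonne}
C.~Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

\bibitem[Chatterjee(2005)]{Chatterjee}
S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

\bibitem[Csik\'os and Mustafa(2020)]{CM}
M.~Csik\'os and N.~Mustafa. Optimal approximations made easy. arXiv:2008.08970, 2020.

\bibitem[Deville and Till\'e(1998)]{DT}
J.-C.~Deville and Y.~Till\'e. Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85, 1998.

\bibitem[Devroye and Lugosi(2001)]{DL}
L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Dudley(1978)]{Dudley}
R.~Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.

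\bibitem[Feldman and Langberg(2011)]{FL}
D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.

\bibitem[Hanneke and Moran(2026)]{HM}
S.~Hanneke and S.~Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

\bibitem[Haussler(1995)]{Haussler}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.

\bibitem[Langberg and Schulman(2010)]{LS}
M.~Langberg and L.~Schulman. Universal $\eps$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem[Li et~al.(2001)]{LLS}
Y.~Li, P.~Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.}, 62, 2001.

\bibitem[Lindeberg(1922)]{Lindeberg}
J.~W.~Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15, 1922.

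\bibitem[Mathiasen et~al.(2026)]{MQZ}
M.~E.~Mathiasen, J.~Qian and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

\bibitem[Matou\v{s}ek et~al.(1993)]{MWW}
J.~Matou\v{s}ek, E.~Welzl and L.~Wernisch. Discrepancy and approximations for bounded VC-dimension. \emph{Combinatorica}, 13, 1993.

\bibitem[Mohri et~al.(2018)]{MRT}
M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}, second edition. MIT Press, 2018.

\bibitem[Mussay et~al.(2019)]{M}
B.~Mussay, M.~Osadchy, V.~Braverman, S.~Zhou and D.~Feldman. Data-independent neural pruning via coresets. arXiv:1907.04018, 2019; \emph{ICLR}, 2020.

\bibitem[Mussay et~al.(2020)]{M2}
B.~Mussay, D.~Feldman, S.~Zhou, V.~Braverman and M.~Osadchy. Data-independent structured pruning of neural networks via coresets. arXiv:2008.08316, 2020.

\bibitem[Sauer(1972)]{Sauer}
N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13, 1972.

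\bibitem[Shelah(1972)]{Shelah}
S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.}, 41, 1972.

\bibitem[Talagrand(1994)]{Talagrand}
M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22, 1994.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{lower}}\label{pf:lower}

Take $\alpha=\beta=1$ and let $P=\{e_1,\dots,e_d\}$ be the standard basis of $\R^d$. For both activations below, $\phi(0)=0$ and $\phi(1)=1$. The inputs $x_A=d^{-1/2}\sum_{p\in A}p$, for $A\subseteq P$, show that the VC-dimension is $d$.

(a) Let $d=2$, $\phi(b)=\max(b,0)$ and $w\equiv t/2$. The number $N$ of draws of $e_1$ is binomial with parameters $m$ and $1/2$, and the error at $x=e_1$ is $t\,|N/m-1/2|$. This is at most $1/2$ for at most $m/t+1$ values of $N$. Each value has probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$. The probability of success is therefore at most $\sqrt m/t+1/\sqrt m$. The least $m$ allowed by \eqref{printed} has order $t\log t$, and for this $m$ the bound tends to $0$ as $t\to\infty$.

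(b) Let $\phi(b)=\ind[b>0]$ and $w=t\mu$, where $\mu$ is any distribution on $P$. Then $\pr=\mu$ and $u=t\hat\mu$, where $\hat\mu$ is the empirical distribution of the sample. The error at $x_A$ is $t\,|\mu(A)-\hat\mu(A)|$. Thus \eqref{goal} implies that $\hat\mu$ is within $\eta=\eps/t$ of $\mu$ in total variation. For $d\ge2$ and small $\eta$ and $\delta$, any estimator that achieves this with probability $1-\delta$ for every distribution on $d$ points needs $\Omega((d+\log(1/\delta))/\eta^2)$ samples; see \citet{Canonne}. \qed

\subsection{Proof of Lemma~\ref{key}}\label{pf:key}

Let $K(n)$ be the supremum of $R(a)$ over unit vectors with at most $n$ nonzero entries. Since $R(a)\le\norm a_1$, we have $K(d)\le\sqrt d$. We will show that, for all integers $n\ge d$ and all $\lambda>0$,
\begin{equation}\label{step}
K(2n)\le K(n)+\frac{d\log(2en/d)}{\lambda}+\frac{\lambda^2}{2\sqrt n}.
\end{equation}
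Write $y(A)=\sum_{i\in A}y_i$ and $\sigma a=(\sigma_ia_i)_{i\in[m]}$.

\paragraph{Smoothing the maximum.}
Fix a unit vector $a$ whose support $S$ has at most $2n$ elements. Let $\G=\{A\cap S:A\in\F\}$ and $F(y)=\lambda^{-1}\log\sum_{A\in\G}e^{\lambda y(A)}$. By Theorem~\ref{sauer}, every $y$ supported in $S$ satisfies
\begin{equation}\label{soft}
\max_{A\in\F}y(A)\le F(y)\le\max_{A\in\F}y(A)+\frac{d\log(2en/d)}\lambda .
\end{equation}
The third derivative of $s\mapsto F(y+s\xi)$ is $\lambda^2$ times the third central moment of $\xi(A)$, where $A\in\G$ is drawn with probability proportional to $e^{\lambda(y+s\xi)(A)}$. The values $\xi(A)$ lie in an interval of length $\norm\xi_1$, so this moment has absolute value at most $\norm\xi_1\operatorname{Var}\xi(A)\le\norm\xi_1^3/4$. Taylor's formula gives
\begin{equation}\label{taylor}
\Big|F(y+\xi)-F(y)-\nabla F(y)^T\xi-\tfrac12\,\xi^T\nabla^2F(y)\,\xi\Big|\le\frac{\lambda^2}{24}\norm\xi_1^3 .
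\end{equation}

\paragraph{Bound on one merge.}
Let $b$ be a unit vector supported in $S$ with more than $n$ nonzero entries. Let $b_i,b_j$ be the two nonzero entries of smallest absolute value, so that $\rho:=(b_i^2+b_j^2)^{1/2}\le\sqrt{2/n}$. Obtain $b'$ by replacing $(b_i,b_j)$ with $(\rho,0)$ with probability $b_i^2/\rho^2$, and with $(0,\rho)$ otherwise. Then $b'$ is a unit vector supported in $S$ with one nonzero entry fewer.

Write $\sigma b=y+\xi$ and $\sigma b'=y+\xi'$, where $\xi$ and $\xi'$ are the parts on the coordinates $i,j$. Both $\xi$ and $\xi'$ are independent of $y$, and both have mean zero and covariance $\operatorname{diag}(b_i^2,b_j^2)$. Their Taylor polynomials in \eqref{taylor} therefore have the same expectation. Since $\norm\xi_1\le2/\sqrt n$ and $\norm{\xi'}_1\le\sqrt{2/n}$,
\[
\E F(\sigma b)-\E F(\sigma b')\le\frac{\lambda^2}{24}\cdot\frac{8+2\sqrt2}{n^{3/2}}\le\frac{\lambda^2}{2n^{3/2}} .
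\]

\paragraph{Summing the errors.}
At most $n$ merges turn $a$ into a random unit vector $a^*$, independent of $\sigma$, with at most $n$ nonzero entries. Hence $\E F(\sigma a)\le\E F(\sigma a^*)+\lambda^2/(2\sqrt n)$. Applying \eqref{soft} on both sides proves \eqref{step}.

Now take $n=2^kd$ and $\lambda=2^{k/6}\sqrt d$ for $k=0,1,2,\dots$. As $\log(2en/d)\le k+2$, the two error terms in \eqref{step} total at most $(k+\frac52)2^{-k/6}\sqrt d$. Therefore
\[
K(m)\le\sqrt d\,\Big(1+\sum_{k\ge0}\big(k+\tfrac52\big)2^{-k/6}\Big)<100\sqrt d ,
\]
because the series sums to $97.7\ldots$. The lemma follows by homogeneity. \qed

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}

Clearly $|C|\le m$. Points with $w(p)h(p)=0$ are never drawn and contribute nothing to \eqref{goal}, so we ignore them. Put
\[
g(p,x)=\frac{T\,\phi(p^Tx)}{m\,h(p)}\in[0,T/m].
\]
The coreset sum in \eqref{goal} is $\sum_ig(q_i,x)$, and its expectation is the full sum. We apply Theorem~\ref{sym} with $X=\ball\beta$. Since the sample and the signs take finitely many values, a suitable countable set of inputs gives the same suprema, so no question of measurability arises.

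\paragraph{Bound on one level.}
For $r>0$, let
\[
A(x,r)=\{i:\phi(q_i^Tx)>r\},\qquad a^r_i=\frac{T}{m\,h(q_i)}\,\ind[h(q_i)>r].
\]
For a fixed sample and fixed $r$, the sets $A(x,r)$ have VC-dimension at most $d$, because a shattered set of indices gives equally many distinct shattered points of $P$. Moreover,
\[
\E\norm{a^r}^2=\frac Tm\sum_{p:\,h(p)>r}\frac{w(p)}{h(p)}\le\frac{Tt}{mMr}.
\]

\paragraph{Integrating over the levels.}
We have $\phi(q_i^Tx)=\int_0^M\ind[i\in A(x,r)]\,dr$, and $i\in A(x,r)$ implies $h(q_i)>r$. Hence
\[
\sum_i\sigma_ig(q_i,x)=\int_0^M\sum_{i\in A(x,r)}\sigma_ia_i^r\,dr .
\]
Move the supremum over $x$ inside the integral, apply Lemma~\ref{key} conditionally on the sample, and use $\E\norm{a^r}\le(\E\norm{a^r}^2)^{1/2}$. This gives
\[
\E\sup_x\sum_i\sigma_ig(q_i,x)\le100\sqrt d\int_0^M\sqrt{\frac{Tt}{mMr}}\,dr=200\sqrt{\frac{dTt}m}.
\]
By Theorem~\ref{sym}, with probability at least $1-\delta$ the error at every $x\in\ball\beta$ is at most
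\[
400\sqrt{\frac{dTt}m}+T\sqrt{\frac{\log(2/\delta)}{2m}}
\le\sqrt{\frac{c_0\,Tt\,(d+\log(1/\delta))}m}\le\eps .
\]
The first inequality uses $T\le t$, Cauchy--Schwarz and $\log2\le d$. \qed

\subsection{Proof of Corollary~\ref{layer}}\label{pf:layer}

We use the standard pseudo-dimension argument \citep[Chapter~11]{AB}. Fix $j$ and let $g(p,x)=w_j(p)\phi(p^Tx)/s(p)\in[-1,1]$. The coreset sum is $\frac Tm\sum_ig(q_i,x)$, and its expectation is the full sum. Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[-1,1]$, and put $A(x)=\{i:g(q_i,x)>\theta_i\}$.

\paragraph{Bound on the VC-dimension.}
Fix the sample and $\theta$. Each $g(q_i,x)$ is a non-decreasing function of $v_i^Tx$, where $v_i$ is $q_i$ or $-q_i$. Any set $J$ of $D+1$ indices has a nontrivial relation $\sum_{i\in J}\gamma_iv_i=0$. Suppose that $A(x)\cap J=\{i\in J:\gamma_i>0\}$ and that $A(x')\cap J$ is the rest of $J$. Then $\gamma_iv_i^T(x-x')>0$ whenever $\gamma_i\neq0$, which contradicts the relation. So the sets $A(x)$ have VC-dimension at most $D$.

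\paragraph{Bound on the error.}
Since $g(q_i,x)=2\,\E_\theta\ind[i\in A(x)]-1$ and $\E\sum_i\sigma_i=0$, Jensen's inequality and Lemma~\ref{key} give
\[
\E\sup_x\sum_i\sigma_ig(q_i,x)\le2\,\E\sup_x\sum_{i\in A(x)}\sigma_i\le200\sqrt{Dm}.
\]
Apply Theorem~\ref{sym} with $B=2$ and failure probability $\delta/k$. The error for $w_j$ is then at most
\[
\frac T{\sqrt m}\Big(400\sqrt D+\sqrt{2\log(2k/\delta)}\Big)\le\eps .
\]
A union bound over $j\in[k]$ completes the proof. \qed

\end{document}
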